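# Optimal and Nearly Optimal Layouts of Semi-Random Band Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Turner's model for the bandwidth problem, each pair of nodes at distance at most $\varphi$ in a hidden order is an edge with probability $p$. In the semi-random version, an adversary may then add any further such pairs. Let $p$ be fixed and let $\varphi$ lie between a suitable multiple of $\log n$ and $n/5$. We show that, with high probability and against every adversary, a simple lower bound certifies that the bandwidth is $\varphi$, and a layout of bandwidth at most $\varphi+C/\ln\frac1{1-p}$ can be found in polynomial time, where $C$ is an absolute constant. The layout is optimal if $p$ is close enough to 1, and for every fixed $p$ if $\varphi\ge n/\ln n$. Conversely, for small $p$ and $n^{\epsilon}\le\varphi\le n^{1-\epsilon}$, the adversary can force an additive error $\Omega(1/p)$ on every polynomial-time algorithm, unless $\mathcal{NP}=\mathcal{RP}$. In this range our error is therefore best possible up to a constant factor.

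**Key words:** bandwidth, semi-random graph, lower bound, dynamic programming, percolation, hardness of approximation.

## 1 Introduction

The *bandwidth* problem asks for an ordering of the nodes of a graph in which the longest edge is as short as possible. It is $\mathcal{NP}$-hard to approximate within any constant factor [6]. Polynomial-time exact methods are known when the bandwidth is bounded [11] or differs from the number of nodes by a bounded amount [18]. For the values in between, a standard source of test instances is the model of Turner [17], in which a random graph is generated around a hidden layout of bandwidth $\varphi$.

Caprara and Salazar-González [4] ran their enumerative algorithm on this model. On a number of instances it proved that no layout is better than the hidden one, but failed to find a layout that is as good. They suggested that the difficulty of finding an optimal layout, as opposed to proving optimality, is probably intrinsic. We study whether this is so.

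Earlier analyses of the model concern approximate solutions. Turner [17] showed that suitable heuristics based on breadth-first search are asymptotically optimal. Feige and Krauthgamer [9] (see also [7]) extended guarantees of this kind to a *semi-random* model in the sense of Blum and Spencer [2], where an adversary adds edges compatible with the hidden layout. We know of no earlier polynomial-time algorithm for these models that is exact, or whose additive error is bounded independently of the number of nodes.

To state the results, let $V:=\{1,\dots,n\}$ and call $\{u,v\}$ a *band pair* if $0<|u-v|\le\varphi$. The random graph $G_0$ contains each band pair independently with probability $p$. A *completion* of $G_0$ is any graph $G$ obtained from it by adding band pairs. Algorithms receive $G$ with its nodes randomly renamed. Turner's model is the case $G=G_0$. Throughout, $p\in(0,1)$ is a fixed rational number and
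$$\lambda:=\ln\frac1{1-p}\ \ge p,\qquad D:=\lceil 3p^{-2}\ln n\rceil .$$
We write $\phi(G)$ for the bandwidth of $G$, and $\alpha(G)$ for the polynomial-time lower bound recalled in (1) below.

**Theorem 1** *There is an absolute constant $C$ such that, for every fixed $p$, some deterministic polynomial-time algorithm has the following property. If $20D\le\varphi\le n/5$, then with probability $1-o(1)$ every completion $G$ of $G_0$ satisfies:*

*(a) $\alpha(G)=\phi(G)=\varphi$;*

*(b) the algorithm returns a layout of bandwidth at most $\varphi+C/\lambda$, which is therefore optimal if $\lambda>C$;*

*(c) the layout returned is optimal if $\varphi\ge n/\ln n$.*

**Theorem 2** *There is an absolute constant $\eta>0$ such that the following holds. Let $k\ge0$ be an integer with $(k+1)p\le\eta$. Let $\epsilon>0$, and let $\varphi=\varphi(n)$ be computable in polynomial time, with $n^\epsilon\le\varphi\le n^{1-\epsilon}$. Suppose that some randomized polynomial-time algorithm, for all large $n$ and every rule for choosing the completion, returns a layout of bandwidth at most $\varphi+k$ with probability at least $1/2$. Then $\mathcal{NP}=\mathcal{RP}$.*

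Thus, for $\varphi$ as in Theorem 2 and unless $\mathcal{NP}=\mathcal{RP}$, the least additive error attainable in polynomial time in the semi-random model lies between $\lfloor\eta/p\rfloor$ and $C/\lambda$. It is $\Theta(1/p)$ for small $p$ and zero for $p$ near 1, although the optimal value is easy to certify for all $p$.

The suggestion of [4] is therefore correct for small $p$ in the presence of an adversary. It fails asymptotically when $\varphi/n$ is a constant not exceeding $1/5$, for every $p$ and even with an adversary. The exponent of our running time depends on $p$ and is large, and we make no claim of practical efficiency.

The algorithm first finds every position up to $O(\log n)$, then solves overlapping strips of the layout exactly, and finally joins the strips. The first step is in the spirit of [17, 9] and of the use of the squared graph in seriation [13]. Refining a rough order by dynamic programming appears in noisy sorting [3], and grouping positions by their residue comes from the exact algorithms of Cygan and Pilipczuk [5]. The main new ingredients are a bound on the number of possible prefixes of a layout (Section 3) and a way of passing from one exact solution to another (Section 4). Section 5 proves Theorem 2. It follows the strategy of Feige and Kilian [8] of letting the adversary hide a hard instance in the random graph. In our case the instance has to be routed around a positive density of obstacles.

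### Basic definitions and notation

A *layout* is a bijection $\tau:V\to\{1,\dots,n\}$. Its bandwidth is the largest value of $|\tau_u-\tau_v|$ over the edges, and $\phi(G)$ is the minimum over all layouts. Let $d(u,v)$ be the distance in $G$ and $N_r(v):=\{u:d(u,v)\le r\}$. A layout of bandwidth $\phi(G)$ places $N_r(v)$ within $2r\phi(G)+1$ consecutive positions, so that [1, 4]
$$\alpha(G):=\max_{v\in V}\max_{r\ge1}\left\lceil\frac{|N_r(v)|-1}{2r}\right\rceil\le\phi(G).\tag{1}$$

For $S\subseteq V$, let $N(S)$ consist of $S$ and its neighbors in $G$, and let $\Gamma(S)\subseteq N(S)$ be the corresponding set in $G_0$. The integers $0,\dots,n$ are called *cuts*, and $I_i:=\{v\in V:v\le i\}$. All intervals consist of integers.

"With high probability" means with probability $1-o(1)$, uniformly in $\varphi$. All such events depend on $G_0$ only. In Sections 2–4 we assume that $20D\le\varphi\le n/5$ and that $n$ is large, and the constants in $O(\cdot)$ may depend on $p$.

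## 2 The Optimal Value and a Rough Layout

**Proposition 1** *With high probability $G_0$ has the following properties.*

*(P1) Any two nodes with $|u-v|\le2\varphi-D$ are at distance at most 2.*

*(P2) If each of $D$ consecutive nodes forms a band pair with $v$, then one of them is adjacent to $v$.*

**Proof.** In (P1), at least $D$ nodes form a band pair with both $u$ and $v$. Each property therefore fails with probability at most $n^2(1-p^2)^D\le1/n$. □

We assume (P1) and (P2) in all deterministic arguments of Sections 2–4.

**Proposition 2** *With high probability $\alpha(G)=\phi(G)=\varphi$ for every completion $G$.*

**Proof.** For $2\varphi<v\le n-2\varphi$, let $E_v$ be the event that each node $v\pm(2\varphi-j)$, $0\le j<D$, has a common neighbor with $v$ in $G_0$. There are $j+1$ candidates for this neighbor. Increasing events are positively correlated [12], so
$$\Pr[E_v]\ge\prod_{j\ge1}\bigl(1-(1-p^2)^j\bigr)^2>0 .$$
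Both ends of every pair relevant to $E_v$ are within $D$ of the set $\{v+t\varphi:|t|\le2\}$. Among the at least $n/5$ events $E_v$ we can thus choose $\Omega(n/D)$ that depend on disjoint sets of pairs. With high probability one of them holds. Then $|N_2(v)|=4\varphi+1$ by (P1), and $\varphi\le\alpha(G)\le\phi(G)\le\varphi$. □

**Proposition 3** *Given $G$ and the identity of node 1, one can compute in polynomial time a layout $x$ with $|x_v-v|\le4D$ for all $v$.*

**Proof.** We first show that $u<v-2\varphi$ implies $d(1,u)<d(1,v)$. On a shortest path from 1 to $v$, let $w$ be the last node with $w\le u$. Then $u-w<\varphi$, so $d(w,u)\le2$. On the other hand $v-w>2\varphi$, so $d(w,v)\ge3$. The claim follows.

Now compute
$$\Lambda(v):=\sum_{u:\,d(u,v)\ge3}\operatorname{sign}\bigl(d(1,v)-d(1,u)\bigr).$$
Each $u<v-2\varphi$ contributes $1$, and each $u>v+2\varphi$ contributes $-1$. By (P1), at most $2D$ other nodes contribute. Hence $\Lambda(v)$ is within $2D$ of
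$$\max\{0,v-2\varphi-1\}-\max\{0,n-v-2\varphi\}.$$
Since $n\ge5\varphi$, this expression grows by at least 1 when $v$ grows by 1. So $v-u>4D$ implies $\Lambda(u)<\Lambda(v)$, and it suffices to sort the nodes by $\Lambda$. □

## 3 Finding Optimal Layouts on Strips

### 3.1 Candidate prefixes

For each cut $i$, let $\mathcal L_i$ be the list of all $P\subseteq V$ with $|P|=i$ and
$$\{v:x_v\le i-4D\}\subseteq P\subseteq\{v:x_v\le i+4D\},$$
$$|N(P)|\le i+\varphi,\qquad|N(V\setminus P)|\le n-i+\varphi .$$
The list is found by inspecting at most $2^{8D}=n^{O(1)}$ sets. It contains $I_i$, and each member satisfies $I_{i-8D}\subseteq P\subseteq I_{i+8D}$.

A *chain* on an interval $J$ of cuts is a choice of $P_i\in\mathcal L_i$ for $i\in J$ such that
$$P_i\subseteq P_{i+1},\qquad N(P_i)\subseteq P_{i+\varphi}\tag{2}$$
whenever both indices lie in $J$. The sets $I_i$ form a chain. A chain on $[0,n]$ is the sequence of prefixes of a layout of bandwidth at most $\varphi$.

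### 3.2 Most lists are short

A member of $\mathcal L_i$ that is far from $I_i$ can exist only if many band pairs are missing from $G_0$. We now make this quantitative.

Call a set $S$ *near $j$* if $I_{j-9D}\subseteq S\subseteq I_{j+9D}$. For such a set, with $j$ understood, put
$$a(S):=\sum_{u\in S\setminus I_j}(u-j),\qquad b(S):=\sum_{v\in I_j\setminus S}(j+1-v).$$
Both are sums of distinct positive integers. A set of positive integers with sum at most $m$ has at most $\sqrt{2m}$ elements. Moreover, there are at most $e^{2\sqrt m}$ such sets: for $m\ge1$ their number is at most $e^{tm}\prod_{j\ge1}(1+e^{-tj})\le e^{tm+1/t}$, and we take $t=m^{-1/2}$.

Call the cut $i$ *interior* if $2\varphi\le i\le n-2\varphi$. A *witness* at an interior cut $i$ is a triple $(P^-,P,P^+)$ of sets near $i-\varphi$, $i$ and $i+\varphi$, respectively, with
$$|P^-|\ge i-\varphi,\qquad|P|=i,\qquad|P^+|\le i+\varphi .$$
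Its *forbidden pairs* are the band pairs joining $P$ to $V\setminus P^+$ and those joining $P^-$ to $V\setminus P$. The two families are disjoint because $\varphi\ge20D$. The *size* of the witness is the number of its forbidden pairs. The witness *occurs* if, in $G_0$,

- no forbidden pair is an edge;
- each node of $X:=P^+\setminus I_{i+\varphi}$ has a neighbor in $P$;
- each node of $Y:=I_{i-\varphi}\setminus P^-$ has a neighbor in $V\setminus P$.

Let $W(i,m)$ be the event that some witness of size $m$ occurs at $i$. The witness $(I_{i-\varphi},I_i,I_{i+\varphi})$ has size 0 and always occurs. Let $M_i$ be the largest $m$ for which $W(i,m)$ holds.

**Proposition 4** *Every witness of size $m$ satisfies*
$$a(P)+b(P)\le m,\qquad b(P^+)\le m,\qquad a(P^-)\le m.\tag{3}$$
*If $i$ is interior, then $a(P)+b(P)\le M_i$ for all $P\in\mathcal L_i$, and $|\mathcal L_i|\le e^{4\sqrt{M_i}}$.*

**Proof.** Let $u\in P$ with $u>i$. At least $u+\varphi-|P^+|\ge u-i$ nodes $v\le u+\varphi$ lie outside $P^+$, and each forms a forbidden pair with $u$. Next let $v\notin P^+$ with $v\le i+\varphi$. At least $i-(v-\varphi-1)$ nodes $u\ge v-\varphi$ lie in $P$, and each forms a forbidden pair with $v$. So the first family has at least $\max\{a(P),b(P^+)\}$ pairs. By symmetry the second has at least $\max\{b(P),a(P^-)\}$. This proves (3).

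For $P\in\mathcal L_i$, take $P^+:=\Gamma(P)$ and $P^-:=V\setminus\Gamma(V\setminus P)$. Clearly $P^+\subseteq I_{i+\varphi+8D}$. Applying (P2) to the interval $(i-9D,i-8D]\subseteq P$ gives $I_{i+\varphi-9D}\subseteq P^+$. So $P^+$ is near $i+\varphi$, and symmetrically $P^-$ is near $i-\varphi$. By the definition of $\mathcal L_i$ the triple is a witness, and it occurs by construction. Hence $a(P)+b(P)\le M_i$. This leaves at most $e^{2\sqrt{M_i}}$ choices for each of $P\setminus I_i$ and $I_i\setminus P$. □

**Proposition 5** *For $m\ge1$,*
$$\Pr[W(i,m)]\le\omega_m:=\exp\bigl(12\sqrt m-\tfrac34\lambda m\bigr).$$
*The event depends only on pairs whose smaller end is within $\min\{m,9D\}$ of $i$ or of $i-\varphi$.*

**Proof.** Let $r:=\min\{m,9D\}$. Consider a band pair with $u\in P$ and with $v\notin P^+$ or $v\in X$. By (3) and nearness, $u\le i+r$ and $u\ge v-\varphi>i-r$. In the same way, the other relevant pairs have their smaller end in $(i-\varphi-r,\,i-\varphi+r]$. This proves the second statement.

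By (3), there are at most $e^{8\sqrt m}$ choices for the four sets
$$P\setminus I_i,\qquad I_i\setminus P,\qquad I_{i+\varphi}\setminus P^+,\qquad P^-\setminus I_{i-\varphi}.$$
Fix them. It remains to choose $X$ and $Y$. The cardinality conditions give $|X|\le|I_{i+\varphi}\setminus P^+|\le\sqrt{2m}$, and likewise $|Y|\le\sqrt{2m}$.

For $v>i+\varphi$, let $n_v$ be the number of band pairs joining $v$ to $P$. For $v\le i-\varphi$, let $n_v$ be the number joining $v$ to $V\setminus P$. Then $\sum_vn_v=a(P)+b(P)\le m$. These pairs are all distinct, and for $v\in X\cup Y$ none of them is forbidden. A given witness of size $m$ therefore occurs with probability at most $e^{-\lambda m}\prod_{v\in X\cup Y}pn_v$. Finally,
$$\sum_{X,Y}\ \prod_{v\in X\cup Y}pn_v\ \le\ 4^{2\sqrt{2m}}\prod_v\Bigl(1+\frac{pn_v}4\Bigr)\ \le\ e^{4\sqrt m+\lambda m/4}.$$
Multiplying the three bounds gives $\omega_m$. □

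### 3.3 Dynamic programming

**Proposition 6** *With high probability, for every completion and every interval $J$ of cuts, a chain on $J$ can be computed from the lists in time $2^{O(|J|/\varphi)}n^{O(1)}$.*

**Proof.** For each interior cut,
$$\mathbb E\,e^{\sqrt{M_i}}\le\kappa:=1+\sum_{m\ge1}e^{\sqrt m}\omega_m<\infty .$$
By Proposition 5, the variables $M_i,M_{i+2\varphi},M_{i+4\varphi},\dots$ are independent. By Markov's inequality, the square roots of $r$ of them sum to more than $r\ln\kappa+3\ln n$ with probability at most $n^{-3}$. Apply this to the even and to the odd terms of each of the at most $n^2$ progressions $i,i+\varphi,\dots,i+(r-1)\varphi$ of interior cuts. By Proposition 4, with high probability all these progressions satisfy
$$\prod_{t=0}^{r-1}|\mathcal L_{i+t\varphi}|\le\kappa^{4r}n^{24}.$$

Group the cuts of $J$ by their residue modulo $\varphi$. A *state* of a group is a choice of $P_i\in\mathcal L_i$ for all its cuts that satisfies the second condition in (2). A group has at most four cuts that are not interior, so it has at most $2^{O(|J|/\varphi)}n^{O(1)}$ states.

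The first condition in (2) only relates cyclically consecutive residues. For each state of residue 0, we compute successively the reachable states of residues $1,\dots,\varphi-1$, and test whether the cycle can be closed. This finds a chain, since one exists. □

Taking $J=[0,n]$ gives an optimal layout in time $2^{O(n/\varphi)}n^{O(1)}$. When $\varphi$ is smaller than $n/\ln n$, we apply the proposition to strips of $O(\varphi\log n)$ cuts.

## 4 Joining the Strips

Two chains on overlapping strips may differ at most of their common cuts. We show that large differences are confined to small clusters, and we interpolate between the chains in a region that avoids these clusters.

### 4.1 Clusters of large witnesses

Let $H$ be the graph on $\mathbb Z$ in which $i$ is adjacent to $i\pm1$ and $i\pm\varphi$. Let $\delta$ be its distance function and $B(j,r)$ the ball of radius $r$ around $j$. Note that $|B(j,r)|\le(2r+1)^2$ and $|i-j|\le\varphi\,\delta(i,j)$.

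Fix an absolute constant $C_0\ge48$ with $\sum_{m\ge1}77^2m^4e^{-C_0\sqrt m/4}\le1/2$, and put
$$\mu:=\lfloor C_0^2/\lambda^2\rfloor,\qquad R:=\lceil(1+304/\lambda)\ln n\rceil .$$
For $m>\mu$ we have $\lambda m\ge C_0\sqrt m$, and hence $\omega_m\le e^{-\lambda m/2}$. Call $(j,m)$ *heavy* if $m>\mu$ and $W(j,m)$ holds. Let $\mathcal B$ be the union of the balls $B(j,6m)$ over all heavy pairs.

**Proposition 7** *With high probability, any two points in the same component of $H[\mathcal B]$ are at distance at most $R$ in $H$.*

**Proof.** Scan the heavy pairs by nonincreasing $m$, keeping a pair if its ball $B(j,6m)$ is disjoint from the balls kept before. The enlarged balls $B(j,18m)$ of the kept pairs cover $\mathcal B$. If the statement fails, there are therefore distinct kept pairs $(j_1,m_1),\dots,(j_r,m_r)$ with
$$\delta(j_t,j_{t+1})\le19(m_t+m_{t+1})\quad(t<r),\qquad38\sum_tm_t>R .$$

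Fix $m_1,\dots,m_r$. Given $j_t$, there are at most $(38(m_t+m_{t+1})+1)^2\le(77m_tm_{t+1})^2$ choices for $j_{t+1}$. So there are at most $n\prod_t77^2m_t^4$ sequences $j_1,\dots,j_r$. When the balls $B(j_t,6m_t)$ are disjoint, the events $W(j_t,m_t)$ are independent by Proposition 5. They then all hold with probability at most
$$\prod_te^{-\lambda m_t/2}\le e^{-\lambda R/152}\prod_te^{-C_0\sqrt{m_t}/4}.$$
Summing over all choices gives at most $ne^{-\lambda R/152}\sum_{r\ge1}2^{-r}\le1/n$. □

### 4.2 Passing from one chain to another

Put
$$L:=2\mu,\qquad h:=\lfloor2\sqrt{2\mu}\rfloor,\qquad T:=(R+2L+4)\varphi .$$
Since $n$ is large, $L<\varphi$.

**Proposition 8** *Assume the conclusion of Proposition 7, and let $2T\le s\le n-2T$. Let $P$ and $P'$ be chains whose intervals contain $[s-T-L-1,\,s+T]$ and $[s-T,\,s+2T]$, respectively. One can compute in polynomial time an increasing sequence of sets $Q_i$, equal to $P_i$ for $i\le s$ and to $P'_i$ for $i\ge s+T$, such that*
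$$\bigl||Q_i|-i\bigr|\le h,\qquad N(Q_i)\subseteq Q_{i+\varphi+1}\tag{4}$$
*wherever these sets are defined. If $\mu=0$, then also $N(Q_i)\subseteq Q_{i+\varphi}$.*

**Proof.** Call a cut $i\in(s,s+T-L]$ *bad* unless
$$|P_i\setminus P'_i|\le h\quad\text{and}\quad P_{i-L}\subseteq P'_i\subseteq P_{i+L}.\tag{5}$$
If $M_j\le\mu$, then by Proposition 4 every $S\in\mathcal L_j$ satisfies
$$I_{j-\mu}\subseteq S\subseteq I_{j+\mu},\qquad|S\setminus I_j|=|I_j\setminus S|\le\sqrt{2\mu}.$$
So (5) holds if $M_{i-L},M_i,M_{i+L}\le\mu$. Every bad cut $i$ is thus within distance $2\mu$ of some $j$ with $(j,m)$ heavy, and
$$B(i,2L+2)\subseteq B(j,6\mu+2)\subseteq\mathcal B.$$

Start with the set $U$ of all integers up to $s$. As long as some bad cut outside $U$ has distance at most $2L+2$ from $U$ in $H$, add it to $U$. By induction, each added cut lies in a component of $H[\mathcal B]$ containing an integer not exceeding $s$. Hence $\max U\le s+R\varphi$.

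Let $\rho_i:=\delta(i,U)$ for the final set $U$, and $g_i:=\lfloor\rho_i/2\rfloor$. If $\rho_i\le2L+2$, then $i\le s+T-2\varphi$. If in addition $\rho_i\ge1$, then $i$ satisfies (5). Define
$$Q_i:=\begin{cases}P_i&\text{if }i\le s,\\ (P'_i\cup P_{i-g_i})\cap P_{i+g_i}&\text{if }i\ge s-T\text{ and }\rho_i\le2L+2,\\ P'_i&\text{if }\rho_i\ge2L+1.\end{cases}$$
The first two rules agree where both apply, since there $g_i=0$. The last two agree where both apply, by (5) and $g_i\ge L$.

Under the second rule, $P_i\cap P'_i\subseteq Q_i\subseteq P_i\cup P'_i$, and $Q_i=P_i$ if $\rho_i=0$. Together with (5), this gives the first part of (4).

Now consider two cuts $i$ and $i'\in\{i+1,i+\varphi,i+\varphi+1\}$. Since $|\rho_i-\rho_{i'}|\le2$, one of the three rules applies to both. For the first and third rules, all the required inclusions follow from (2).

For the second rule, note that $|g_i-g_{i'}|\le1$. With $i'=i+1$, neither $i-g_i$ nor $i+g_i$ decreases, so $Q_i\subseteq Q_{i+1}$. With $i'=i+\varphi+1$, we get
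$$N(Q_i)\subseteq(P'_{i+\varphi}\cup P_{i+\varphi-g_i})\cap P_{i+\varphi+g_i}\subseteq(P'_{i'}\cup P_{i'-g_{i'}})\cap P_{i'+g_{i'}}=Q_{i'}.$$
Finally, if $\mu=0$ then (5) says that $P_i=P'_i$. The second rule then always gives $Q_i=P_i$, which settles the case $i'=i+\varphi$. □

### 4.3 The algorithm

**Proof of Theorem 1.** Part (a) is Proposition 2, so the algorithm obtains $\varphi$ as $\alpha(G)$. It tries every node in the role of node 1, abandons any trial that exceeds the polynomial time bound valid for the correct choice, and returns the best layout found. Consider the correct trial.

If $n<4T$, Proposition 6 gives a chain on $[0,n]$, and hence an optimal layout, in polynomial time. Since $T>\varphi\ln n$, this proves (c).

Otherwise let $s_1<\dots<s_r$ be the positive multiples of $2T$ not exceeding $n-2T$. Compute chains on the strips
$$[0,s_1+T],\quad[s_1-T,s_2+T],\quad\dots,\quad[s_r-T,n].$$
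Each strip has $O(\varphi\log n)$ cuts, so this takes polynomial time. Apply Proposition 8 at each $s_j$. The transition zones $(s_j,s_j+T)$ are more than $\varphi+1$ apart. We therefore obtain sets $\emptyset=Q_0\subseteq\dots\subseteq Q_n=V$ satisfying (4).

Let $y_v:=\min\{i:v\in Q_i\}$, and let $\tau$ order the nodes by $y_v$. By (4), $|y_u-y_v|\le\varphi+1$ on every edge. Also $|Q_{y_v-1}|<\tau_v\le|Q_{y_v}|$, so $|\tau_v-y_v|\le h$. If $\mu\ge1$, the bandwidth of $\tau$ is at most
$$\varphi+1+2h\le\varphi+7\sqrt\mu\le\varphi+7C_0/\lambda .$$
If $\mu=0$, then $h=0$, and the last statement of Proposition 8 gives bandwidth at most $\varphi$. This proves (b) with $C:=7C_0$. □

## 5 Hardness of a Smaller Additive Error

Write the positions in rows of length $\varphi$. An edge between consecutive rows then has length at most $\varphi$ exactly when its end in the later row is not to the right of its other end. We use this to encode a constraint problem on a two-dimensional lattice, avoiding the places where $G_0$ has too many long edges.

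### 5.1 A problem on the lattice

The *sites* are the points $(s,t)\in[0,K]^2$. A lattice edge of *type 1* leads from $(s,t)$ to $(s+1,t)$, and one of *type 2* leads from $(s,t)$ to $(s,t+1)$.

A *lattice instance* specifies a set of used sites, some of which are declared *binary*. For each lattice edge between used sites it also specifies a set of excluded pairs in $\{1,2,3\}^2$. A *solution* gives each used site $A$ two distinct values $f(A),\ell(A)\in\{1,2,3\}$, both in $\{1,2\}$ if $A$ is binary. For every edge from $A$ to $A'$, the pair $(f(A),\ell(A'))$ must not be excluded.

We reduce from Planar 3-SAT with exactly three distinct variables per clause, which is $\mathcal{NP}$-complete [15]. Let the incidence graph of the formula have $\nu$ nodes. By [16], we can compute in polynomial time a *visibility representation* of it on an integer grid of side $O(\nu)$. In this representation the nodes are disjoint horizontal segments. Each edge is a vertical segment that joins the segments of its ends and meets no other horizontal segment.

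After stretching horizontally by a factor $O(\nu)$ and shifting slightly, we may assume that the vertical segments have distinct abscissae. Replace each grid point by a $\nu\times\nu$ square of sites. Each segment becomes a rectangle of thickness $\nu$, and $K=O(\nu^3)$. A *crossing* of a rectangle is a lattice path inside it that traverses it in the direction of the segment.

**Proposition 9** *Given a crossing of every rectangle, one can construct in polynomial time a lattice instance that uses only sites of the crossings and is solvable if and only if the formula is satisfiable.*

**Proof.** The crossing of an edge meets the crossings of its two ends, and no others. Trim it to a path that meets these two only at its endpoints. On the crossing of a clause, the three edge paths end at distinct sites. Take the middle one as the *clause site*, and extend the other two paths along the crossing up to it.

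We obtain disjoint trees, one per variable. Each clause site is joined to the trees of its three variables by distinct lattice edges. Declare the tree sites binary. The truth value of such a site is given by $f$, or equivalently by $\ell=3-f$, so we can require equal truth values along the tree edges.

Suppose that two of the three edges leave a clause site and one enters it. The opposite case is symmetric. If the first, second or third literal is false, let its edge forbid, respectively,
$$f=1,\qquad f=2,\qquad\ell\in\{1,2\}$$
at the clause site. If all three are false, this forces $f=\ell=3$, which is impossible. If the first, second or third literal is true, we can take $(f,\ell)=(1,3)$, $(2,3)$ or $(3,1)$, respectively. All other lattice edges exclude nothing. □

### 5.2 The graph

Put
$$\Delta:=37k+1,\qquad q:=4\Delta+1,\qquad w:=8q\le1184(k+1).$$
Since $n^\epsilon\le\varphi\le n^{1-\epsilon}$, we can choose $n$ polynomial in $\nu$ with $\varphi\ge(34K+120)w$ and $n\ge(6K+130)\varphi$.

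Position $r\varphi+y$, with $0\le y<\varphi$, has *row* $r$ and *column* $y$. *Cell* $c$ of a row consists of the columns $cw\le y<(c+1)w$. Its *core* consists of its middle $4q$ positions. A *bin* is a set of $q$ positions in odd columns of one core. The bins will be chosen in Section 5.4, and the choice is immaterial until then.

Site $(s,t)$ has row $r:=60+3(s+t)$ and center $c:=34K+60-23s-11t$. Each used site receives three *blocks*. A block consists of some bins and equally many *classes*, each class being a set of $q$ *mobile* nodes. Below, $e\in\{1,2\}$ and $\sigma\in\{1,2,3\}$.

| block | row | cells holding a bin | classes |
|---|---|---|---|
| backward | $r-1$ | $c+1,\dots,c+4$ (spare), $c+6$ (bin $B'_2$), $c+12$ (bin $B'_1$) | $Z_{e,\sigma}$ |
| central | $r$ | $c-5$ (first), $c$ (middle), $c+5$ (last) | $X_\sigma$ |
| forward | $r+1$ | $c-12$ (bin $B_1$), $c-6$ (bin $B_2$), $c-4,\dots,c-1$ (spare) | $Y_{e,\sigma}$ |

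The *span* of a block is the interval of cells from its leftmost bin to its rightmost bin. A span has at most 12 cells, and the centers of sites in the same row differ by multiples of 12, so the spans are disjoint. For a lattice edge of type $e$ from $A$ to $A'$, the cell numbers satisfy
$$\text{backward spares of }A'\ <\ B_e(A)\ <\ B_e(A)+1=B'_e(A')\ <\ \text{forward spares of }A.\tag{6}$$

Each position $u$ outside the bins carries a *pinned* node, also called $u$, with *window* $S_u:=\{u\}$. The window $S_u$ of a mobile node is a union of bins of its block:

- for $X_\sigma$, all three bins, except that $X_3$ has only the middle bin at a binary site;
- for $Y_{e,\sigma}$, the bin $B_e$ and the spare bins;
- for $Z_{e,\sigma}$, the bin $B'_e$ and the spare bins.

The graph $G'$ on these $n$ nodes has two kinds of edges. First, $u$ and $v$ are adjacent if $|y-y'|\le\varphi$ for all $y\in S_u$ and $y'\in S_v$. Second, the following pairs of classes are completely joined:

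- $Z_{e,\sigma}$ with $X_\sigma$, and $X_\sigma$ with $Y_{e,\sigma}$, at each used site;
- $Y_{e,\sigma}(A)$ with $Z_{e,\sigma'}(A')$, for each pair $(\sigma,\sigma')$ excluded on an edge of type $e$ from $A$ to $A'$.

**Proposition 10** *If the lattice instance is solvable, then $G'$ has a layout of bandwidth at most $\varphi$ that places every node in its window.*

**Proof.** At each site, place $X_f$ in the first bin, $X_\ell$ in the last bin and the remaining class in the middle bin. Place $Y_{e,f}$ in $B_e$, $Z_{e,\ell}$ in $B'_e$, and the other classes in the spare bins.

Edges of the first kind have length at most $\varphi$ by definition. For the second kind, it suffices that the class in the later row lies in a smaller cell. Within a site this is read off the table. Between sites, (6) shows that it fails only if the two classes occupy $B_e(A)$ and $B'_e(A')$. This would mean that $(f(A),\ell(A'))$ is excluded. □

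### 5.3 Reading a solution from a layout

Let $\tau$ be a layout of $G'$ of bandwidth at most $\varphi+k$. Number the mobile nodes of each block arbitrarily by the bin positions of that block, so that the nodes are $1,\dots,n$.

**Proposition 11** *After reversing $\tau$ if necessary, $|\tau_u-u|\le\varphi+k$ for all $u$. Moreover, every node $u$ within three rows of a block satisfies*
$$\min S_u-\Delta\le\tau_u\le\max S_u+\Delta.\tag{7}$$

**Proof.** Any two nodes with $|u-v|\le\varphi-24w$ are adjacent. For $1\le i<n-\varphi-k$, consider the sets
$$F_i:=\{u:\tau_u\le i\},\qquad F'_i:=\{u:\tau_u>i+\varphi+k\}.$$
No edge joins them, and exactly $\varphi+k$ nodes lie in neither. When the nodes are read in numerical order, each change from one set to the other passes over at least $\varphi-24w$ of these nodes. Since $2(\varphi-24w)>\varphi+k$, there is only one change.

So one of the two sets entirely precedes the other. Which one does is independent of $i$, because all the $F_i$ have a common node and so do all the $F'_i$. Reversing $\tau$ if necessary, we may assume that $F_i$ comes first. This means that
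$$u<v\quad\Longrightarrow\quad\tau_u\le\tau_v+\varphi+k.\tag{8}$$
Counting the nodes up to $v$ gives $\tau_v\ge v-\varphi-k$. The upper bound is symmetric.

For (7), let $u_0\in\{\min S_u-1,\min S_u\}$ be a position in an even column, and let $u_j:=u_0+j\varphi$. The nodes $u_1,\dots,u_{37}$ are pinned, and $u,u_1,\dots,u_{37}$ is a path.

Row $60+3t$ contains only central blocks, whose centers are congruent to $34K+60+t$ modulo 12. Its cells congruent to $34K+66+t$ therefore lie in no span. Thus every column avoids the spans at least once in any 36 consecutive rows. Choose $1\le j\le36$ such that $u_{j+1}$ lies in no span.

Every node $v$ with $u_j<v\le u_{j+1}$ then has its window in $(u_j-12w,u_{j+1}]$, and so is adjacent to $u_j$. Together with (8), this shows that all nodes up to $u_{j+1}$ are placed no later than $\tau_{u_j}+\varphi+k$. Hence $\tau_{u_j}\ge u_j-k$, and
$$\tau_u\ge\tau_{u_j}-j(\varphi+k)\ge u_0-37k\ge\min S_u-\Delta .$$
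The upper bound is symmetric. □

**Proposition 12** *If $\phi(G')\le\varphi+k$, then the lattice instance is solvable.*

**Proof.** Take $\tau$ as in Proposition 11. Pinned nodes near the blocks move by at most $\Delta$, and the other pinned nodes cannot reach a span. Consequently:

(∗) In any interval of positions inside a span, the number of mobile nodes placed by $\tau$ differs from the number of bin positions by at most $2\Delta$.

Consider a used site. By (∗), each of the two cores containing its first and last bin receives at least $q-2\Delta>q/2$ mobile nodes. Distinct cores are more than $\Delta$ apart. By (7), these nodes therefore belong to the classes $X_\sigma$ of the site, with $\sigma\ne3$ if the site is binary. They cannot all belong to one class. So we can choose $f\ne\ell$ such that the first core receives a node of $X_f$ and the last core a node of $X_\ell$.

All nodes of $Y_{1,f}\cup Y_{2,f}$ are adjacent to this node of $X_f$. Since $k<2q$, they are placed no later than the end of cell $c-5$ of row $r+1$. We claim that, for $e=1,2$, some node of $Y_{e,f}$ is placed no later than the end of the core of $B_e$.

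If this fails for $e=2$, then $q>2\Delta$ mobile nodes lie in an interval without bin positions, contradicting (∗). Suppose that it fails for $e=1$. By (7), the class $Y_{2,f}$ also lies after the core of $B_1$. Then $2q>q+2\Delta$ mobile nodes lie in an interval whose only bin is $B_2$, again contradicting (∗). This proves the claim. Symmetrically, some node of $Z_{e,\ell}$ is placed no earlier than the beginning of the core of $B'_e$.

Suppose now that $(f(A),\ell(A'))$ were excluded on an edge of type $e$. The nodes just found in $Y_{e,f(A)}(A)$ and $Z_{e,\ell(A')}(A')$ would be adjacent. By (6), the core of $B'_e(A')$ lies one row later and one cell to the right of the core of $B_e(A)$. The edge would thus have length more than $\varphi+4q>\varphi+k$, a contradiction. □

### 5.4 Hiding the graph in a random instance

**Proof of Theorem 2.** Given the formula, sample $G_0$. Call a position *clean* if it is not an end of an edge of $G_0$ of length more than $\varphi-24w$. A position fails to be clean with probability at most $48wp$.

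Call a site *good* if each of the 15 cores that would hold its bins has at least $q$ clean positions among its $2q$ positions in odd columns. By Markov's inequality, a site fails to be good with probability at most $15\cdot96wp=1440wp$. The pairs on which this depends have both ends within 2 rows and 37 cells of the center of the site. So a site shares such pairs with at most $d_0$ other sites, where $d_0$ is an absolute constant.

Suppose that some rectangle has no crossing by good sites. By planar duality [14], the two sides parallel to its segment are then joined by a path of sites that are not good, with diagonal steps allowed. This path has at least $\nu$ sites. There are at most $(K+1)^28^\nu$ such paths with exactly $\nu$ sites, and each contains $\nu/(d_0+1)$ or more sites that depend on disjoint sets of pairs. The probability that some crossing is missing is therefore at most
$$(K+1)^2\,8^\nu(1440wp)^{\nu/(d_0+1)}\le(K+1)^22^{-\nu}=o(1),$$
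provided that $\eta$ is a sufficiently small absolute constant. Here we used $wp\le1184\eta$.

If some crossing is missing, reject. Otherwise apply Proposition 9 to crossings by good sites, and build $G'$ with bins made of clean positions. Rename its nodes at random and run the assumed algorithm. Accept exactly when it returns a layout of bandwidth at most $\varphi+k$. By Propositions 9 and 12, an unsatisfiable formula is never accepted.

Suppose that the formula is satisfiable and the crossings exist. Let $\pi$ be the layout of Proposition 10, and let $G$ be the copy of $G'$ in which each node $u$ is renamed $\pi_u$. All edges of $G$ are band pairs. We claim that $G$ contains $G_0$.

Let $\{y,y'\}$ be an edge of $G_0$. If both positions carry pinned nodes, these nodes are adjacent. Otherwise one of the positions is clean, so $|y-y'|\le\varphi-24w$. The nodes placed at $y$ and $y'$ have windows that contain these positions and have diameter less than $12w$. They are therefore adjacent as well.

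Thus $G$ is a completion of $G_0$. Consider the rule that chooses this completion, and adds nothing when a crossing is missing. Outside an event of probability $o(1)$, the input we give the algorithm is a random renaming of the completion chosen by this rule. Hence we accept with probability at least $1/2-o(1)$, and Planar 3-SAT belongs to $\mathcal{RP}$. □

## 6 Conclusions

For fixed $p$ and $20D\le\varphi\le n/5$, proving that the hidden layout is optimal is easy with high probability, whatever the adversary does. Finding a layout of the same bandwidth takes polynomial time when $p$ is near 1 or $\varphi\ge n/\ln n$. For small $p$ and $n^\epsilon\le\varphi\le n^{1-\epsilon}$, the best additive error against an adversary is $\Theta(1/p)$, unless $\mathcal{NP}=\mathcal{RP}$.

Three questions remain open. Our hardness proof needs the adversary, and we do not know whether Turner's purely random model can be solved exactly in polynomial time for every $p$ when $\varphi$ is, say, $\sqrt n$. In the semi-random model, we have not shown that the easy and the hard values of $p$ are separated by a single threshold. Finally, we have not treated $\varphi>n/5$ or probabilities $p$ that tend to zero with $n$.
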